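\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\def\proof{\noindent\hspace{2em}{\it Proof: }}
\newcommand{\CS}{\mathcal{C}_\Sigma}
\newcommand{\CSep}{\mathcal{C}_\Sigma^{\rm sep}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{On the Price of Separate Coding for $K$ user Parallel\\ Gaussian Interference Networks in the TIN Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Jafar showed that if the sub-channels of a $K$ user parallel Gaussian interference network are invertible and satisfy the condition of Geng et al.\ for treating interference as noise (TIN), then coding jointly across sub-channels adds no sum generalized degrees of freedom. We determine how far this separability extends to sum-capacity. Over all real parallel networks that satisfy the TIN condition, the largest gain of joint coding over the best separate coding is $\frac12\log K-O(\log\log K)$ bits per user per sub-channel. The lower bound comes from an explicit pair of sub-channels that meets the hypotheses of Sun and Jafar. For large $K$, every separate scheme on this pair, whatever codes it uses, averages at most $3/4$ of a bit per user per sub-channel. The upper bound shows that separate TIN is within $\frac12\log(6K)$ bits per user per sub-channel of the entire capacity region, for any number of sub-channels. The gain can also be a large factor. When all direct links have signal to noise ratio (SNR) $K^\gamma$, with $0<\gamma<2$ fixed, the largest ratio of joint to separate sum-capacity under the TIN condition is $K^{1-\gamma/2+o(1)}$. Finally, for $K$ a power of two, an additive gain of at least $(\log K-9)/8$ bits per user per sub-channel remains possible at arbitrarily high SNR.
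\end{abstract}

\section{Introduction}

The simplest way to use a multi-carrier network is to divide the power among the carriers and code over each one separately. Cadambe and Jafar \cite{CJ} showed that this can cost degrees of freedom in an interference network. In their example the interference is as strong as the desired signal, so one may hope that the loss disappears when interference is weak. For two users, results of this kind appear in \cite{Shang,Choi}. For $K$ users, the closest work to ours is that of Sun and Jafar \cite{SJ}. They assume that every sub-channel satisfies the condition under which Geng et al.\ \cite{Geng} proved that treating interference as noise (TIN) achieves the generalized degrees of freedom (GDoF) region. Subject to an invertibility condition, they prove that separate TIN achieves the sum-GDoF of the parallel network. They later extended this to weighted sums \cite{SJ2}.

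A GDoF statement fixes the number of users and lets the signal to noise ratio (SNR) grow, so it does not say how much is hidden in the $o(\log {\rm SNR})$ term. For one sub-channel, Geng et al.\ bound the distance from TIN to capacity by $\log(3K)$ bits per user per complex dimension. One might suspect that a dependence on $K$ only reflects the crudeness of TIN. With better codes on each sub-channel, such as lattice codes, separation might then hold exactly, or within a universal number of bits, or at least within a constant factor. We show that all three statements are false, and we find the size of the failure. In asking for the largest gain over a whole regime, we follow the extremal viewpoint of Chan et al.\ \cite{Chan}.

Our main contribution is a construction. Its inner bound is the familiar one \cite{CJ,Nazer,Jafar}: if two sub-channels differ only in the signs of their direct links, then repeating each symbol and subtracting the two outputs cancels all interference. The difficulty is to make both sub-channels bad for \emph{every} code when they are used alone. The multiple access argument used for this purpose in \cite{CJ} relies on strong cross links, which the TIN condition forbids. Our observation is that many weak links can do the work of a strong one. We give each user a unit vector in a space of dimension much smaller than $K$, and take the gains to be signed multiples of inner products. The vectors are nearly orthogonal, so the TIN condition holds. The dimension is small, so the sum-capacity of each sub-channel is small. The resulting gain is $\frac12\log K-O(\log\log K)$ bits per user per sub-channel.

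To show that the coefficient $\frac12$ is the right one, we need an outer bound for parallel networks whose slack per user per sub-channel does not grow with $K$. As explained in \cite{SJ}, the obstacle is that a genie who reveals a message removes the corresponding link from all sub-channels at once. We get around this by replacing the part of each desired signal that causes no interference with a Gaussian signal whose components are independent. The chain rule can then be applied first, and a different genie chosen for each term.

The same construction shows that at moderate SNR joint coding multiplies the sum rate by about $K/\sqrt{\rm SNR}$, which is the largest possible factor up to logarithmic terms. A second construction shows that a gain of order $\log K$ bits survives at arbitrarily high SNR.

\section{System Model, Definitions, and Notation}

\subsection{Gaussian Interference Network Model}
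We use the real model of \cite{SJ}, with transmit powers absorbed into the gains. There are $K\geq3$ users and $M$ sub-channels, and
\begin{equation}
Y_i^{[m]}(t)=\sum_{j=1}^K h_{ij}^{[m]}X_j^{[m]}(t)+Z_i^{[m]}(t),\qquad i\in[K],\ m\in[M],
\end{equation}
where $[K]=\{1,\dots,K\}$. The gains are real constants known to all nodes, and the noise terms are i.i.d.\ $\mathcal N(0,1)$. Transmitter $i$ has an independent message for Receiver $i$, and a code of length $n$ must satisfy
\begin{equation}
\frac1n\sum_{t=1}^n\sum_{m=1}^M\mathbb E\big|X_i^{[m]}(t)\big|^2\leq1 .
\end{equation}
The capacity region $\mathcal C$ and the sum-capacity $\CS$ are defined as usual, for vanishing average probability of error. Logarithms are in base 2, $(x)^+=\max(x,0)$, and $\epsilon$ denotes a term that vanishes as $n\to\infty$.

\subsection{The TIN Regime}
The strength of a link, in bits, is $\nu_{ij}^{[m]}=(\log|h_{ij}^{[m]}|)^+$. In the notation of \cite{SJ}, this is $\frac12\alpha_{ij}^{[m]}\log P$.

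{\bf TIN Condition:} Sub-channel $m$ is called TIN optimal if
\begin{equation}\label{eq:tin}
\nu_{ii}^{[m]}\geq\max_{j\neq i}\nu_{ji}^{[m]}+\max_{k\neq i}\nu_{ik}^{[m]},\qquad\forall i\in[K].
\end{equation}
A parallel network is in the \emph{TIN regime} if all its sub-channels are TIN optimal.

{\bf Dominant Partition:} We say that sub-channel $m$ has a dominant partition if there is a permutation $\Pi$ of $[K]$ without fixed points such that
\begin{equation}\label{eq:dom}
\nu_{\Pi(k)k}^{[m]}>\nu_{jk}^{[m]},\qquad\forall k\in[K],\ j\notin\{k,\Pi(k)\}.
\end{equation}
The cycles of $\Pi$ then form an optimal cyclic partition in the sense of \cite{SJ}, because they use the strongest cross link of every transmitter.

\subsection{Separate Coding and Extremal Gains}
A power allocation ${\bf p}$ consists of numbers $p_i^{[m]}\geq0$ with $\sum_mp_i^{[m]}\leq1$ for each $i$. Let $\CS^{[m]}({\bf p})$ be the sum-capacity of sub-channel $m$ alone, under the power constraints $p_1^{[m]},\dots,p_K^{[m]}$.

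{\bf Separate Coding:} The separate sum-capacity is
\begin{equation}
\CSep=\sup_{\bf p}\sum_{m=1}^M\CS^{[m]}({\bf p}).
\end{equation}
Thus arbitrary codes, including time sharing, are allowed on each sub-channel.

{\bf Separate TIN:} Gaussian codebooks with TIN on each sub-channel achieve
\begin{equation}
R_i^{\rm TIN}({\bf p})=\sum_{m=1}^M\frac12\log\left(1+\frac{|h_{ii}^{[m]}|^2p_i^{[m]}}{1+\sum_{j\neq i}|h_{ij}^{[m]}|^2p_j^{[m]}}\right).
\end{equation}

{\bf Extremal Gains:} Define
\begin{equation}
\Delta(K)=\sup\frac{\CS-\CSep}{KM},\qquad\qquad\Gamma(K,s)=\sup\frac{\CS}{\CSep}.
\end{equation}
The first supremum is over all $M$ and all $K$ user networks in the TIN regime. The second is over those in which every direct link has SNR $s>1$, i.e., $|h_{ii}^{[m]}|^2=s$ for all $i,m$.

\section{An Inseparable Network in the TIN Regime}

We begin by recalling the separability result whose limits we wish to find. It is not used in our proofs.

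\begin{theorem}\label{thm:SJ}
(Theorems 5 and 9 in \cite{SJ}) If each sub-channel is TIN optimal and invertible, then separate TIN achieves the sum-GDoF. In particular, this is the case if each sub-channel is TIN optimal and has a dominant partition.
\end{theorem}

Our outer bound for a single sub-channel is the following lemma. It is a multiple access bound with successive message genies, of the type studied in \cite{CJ,Tuninetti}.

\begin{lemma}\label{lem:mac}
Consider one sub-channel with power constraints $p_i$, and an ordered list of distinct users $i_1,\dots,i_\ell$. Suppose that there are unit vectors ${\bf w}_1,\dots,{\bf w}_\ell\in\mathbb R^L$ and a real number $c$ such that
$$h_{i_ai_b}=c\,\langle{\bf w}_a,{\bf w}_b\rangle\qquad\mbox{for all }1\leq b\leq a\leq\ell .$$
Then, whatever the other gains are, all achievable rates satisfy
\begin{equation}
\sum_{a=1}^\ell R_{i_a}\leq\frac L2\log\left(1+\frac{c^2}L\sum_{a=1}^\ell p_{i_a}\right).
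\end{equation}
\end{lemma}
\proof Relabel the users so that $i_a=a$. Introduce a virtual receiver with $L$ antennas,
$${\bf Y}_0(t)=c\sum_{b=1}^\ell{\bf w}_bX_b(t)+{\bf Z}_0(t),\qquad{\bf Z}_0(t)\sim\mathcal N(0,{\bf I}_L).$$
Give Receiver $a$ the codewords of all users other than $1,\dots,a$. After subtracting them, it is left with $\sum_{b\leq a}h_{ab}X_b+Z_a$. Since ${\bf w}_a$ is a unit vector, this signal has the same joint distribution with the codewords as
$$\Big\langle{\bf w}_a,\ {\bf Y}_0-c\sum_{b=a+1}^{\ell}{\bf w}_bX_b\Big\rangle .$$
Fano's inequality and data processing give
$$n(R_a-\epsilon)\leq I(X_a^n;{\bf Y}_0^n\mid X_{a+1}^n,\dots,X_\ell^n).$$
The right sides add up to $I(X_1^n,\dots,X_\ell^n;{\bf Y}_0^n)=h({\bf Y}_0^n)-h({\bf Z}_0^n)$. The codewords are independent, so the variances of the $nL$ coordinates of ${\bf Y}_0^n$ add up to at most $n(L+c^2\sum_ap_a)$. The Gaussian bound on differential entropy completes the proof. \hfill\QED

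The lemma constrains only one triangle of the gain matrix. This allows one set of cross links to spoil two different sub-channels, as the next example shows.

\begin{example}\label{ex:one}
Let $M=2$. On both sub-channels let $h_{ij}=\sqrt s$ for $j<i$ and $h_{ij}=-\sqrt s$ for $j>i$. Let the direct gains be $\sqrt s$ on the first sub-channel and $-\sqrt s$ on the second. Lemma \ref{lem:mac} applies with $L=1$ to the first sub-channel with the users in increasing order, and to the second with the users in decreasing order. Hence $\CSep\leq\log(1+sK/2)$. On the other hand, repetition and subtraction achieve $\frac K2\log(1+s)$. However, this network is outside the TIN regime for every $s>1$.
\end{example}

To bring the example into the TIN regime, we must weaken its cross links from $\sqrt s$ to $s^{1/4}$ while keeping $L$ small. We use the nearly orthogonal vectors of DeVore \cite{DeVore}.

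{\bf The Construction:} Let $s>1$, let $d\geq1$ be an integer, and let $q$ be a prime such that
\begin{equation}\label{eq:par}
q>d\,s^{1/4},\qquad q^{d+1}\geq K.
\end{equation}
Choose distinct polynomials $f_1,\dots,f_K$ over $\mathbb F_q$ of degree at most $d$. Let ${\bf u}_i\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator vector of the graph $\{(x,f_i(x)):x\in\mathbb F_q\}$. These are unit vectors. Two distinct polynomials agree at no more than $d$ points, so
\begin{equation}\label{eq:coh}
0\leq\langle{\bf u}_i,{\bf u}_j\rangle\leq d/q<s^{-1/4},\qquad i\neq j.
\end{equation}
There are $M=2$ sub-channels. The direct gains are $h_{ii}^{[1]}=\sqrt s$ and $h_{ii}^{[2]}=-\sqrt s$, and the cross gains are
\begin{equation}\label{eq:net}
h_{ij}^{[1]}=h_{ij}^{[2]}=
\begin{cases}
s^{1/4}&\mbox{if }j\equiv i+1\pmod K,\\
\mbox{sign}(i-j)\,\sqrt s\,\langle{\bf u}_i,{\bf u}_j\rangle&\mbox{for all other }j\neq i.
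\end{cases}
\end{equation}
The links in the first case are there only to create a dominant partition.

\begin{theorem}\label{thm:net}
Under (\ref{eq:par}), both sub-channels of this network are TIN optimal and have a dominant partition, and
\begin{equation}
\CS\geq\frac K2\log(1+s),\qquad\qquad\CSep\leq3q^2\log\left(1+\frac{sK}{6q^2}\right).
\end{equation}
\end{theorem}
\proof Direct links have strength $\frac12\log s$. The link from Transmitter $k$ to Receiver $k-1$ (modulo $K$) has strength $\frac14\log s>0$, and by (\ref{eq:coh}) all other cross links are strictly weaker. So (\ref{eq:tin}) holds, and (\ref{eq:dom}) holds with $\Pi(k)=k-1$.

For the inner bound, Transmitter $i$ takes a unit power codeword $X_i$ and sends $X_i/\sqrt2$ on both sub-channels. Receiver $i$ forms
$$\frac{Y_i^{[1]}-Y_i^{[2]}}{\sqrt2}=\sqrt s\,X_i+\frac{Z_i^{[1]}-Z_i^{[2]}}{\sqrt2},$$
which supports the rate $\frac12\log(1+s)$.

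For the outer bound, split the users into three classes: the odd users below $K$, the even users below $K$, and user $K$ alone. No class contains two cyclically consecutive users, so all cross gains within a class are given by the second case of (\ref{eq:net}). Lemma \ref{lem:mac} therefore applies to each class, with $L=q^2$ and the vectors ${\bf u}_i$. On sub-channel 1 we list the class in increasing order and take $c=\sqrt s$. On sub-channel 2 we list it in decreasing order and take $c=-\sqrt s$. Let $P_1,\dots,P_6$ be the total powers used by the three classes on the two sub-channels, so that $\sum_kP_k\leq K$. By concavity, for every power allocation,
$$\CS^{[1]}({\bf p})+\CS^{[2]}({\bf p})\leq\sum_{k=1}^6\frac{q^2}2\log\left(1+\frac{sP_k}{q^2}\right)\leq3q^2\log\left(1+\frac{sK}{6q^2}\right).$$
This completes the proof. \hfill\QED

\begin{example}
Take $K=10^6$, $s=10^6$, $d=2$ and $q=101$. Every direct link is 60 dB above the noise, and every cross link is at most 30 dB above it. Joint coding achieves more than $4.98$ bits per user per sub-channel. No separate scheme averages more than $0.37$.
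\end{example}

\section{Extremal Gains of Joint Coding}

\subsection{Additive Gain}
The next theorem limits what any construction can achieve.

\begin{theorem}\label{thm:gap}
Consider any $K$ user network with $M$ sub-channels in the TIN regime. For every $(R_1,\dots,R_K)\in\mathcal C$ there is a power allocation ${\bf p}$ such that
\begin{equation}
R_i\leq R_i^{\rm TIN}({\bf p})+\frac M2\log(6K),\qquad\forall i\in[K].
\end{equation}
\end{theorem}
The proof is given in Section \ref{sec:pgap}.

{\it Remark: The gap per real dimension is half a bit more than the one in Theorem 4 of \cite{Geng} for a single complex sub-channel. No invertibility is assumed, so Theorem \ref{thm:gap} also shows that this hypothesis can be dropped from Theorem \ref{thm:SJ}.}

Theorems \ref{thm:net} and \ref{thm:gap} together give our main result.

\begin{theorem}\label{thm:main}
For every $K\geq3$,
\begin{equation}\label{eq:main}
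\frac12\log\frac K{\log K}-6\ \leq\ \Delta(K)\ \leq\ \frac12\log(6K).
\end{equation}
Moreover, for every $K>2^{16}$ there is a network of two TIN optimal sub-channels with dominant partitions such that
\begin{equation}\label{eq:witness}
\frac{\CSep}{2K}\leq\frac34,\qquad\qquad\frac{\CS}{2K}\geq\frac12\log\frac K{\log K}-4 .
\end{equation}
\end{theorem}
\proof The upper bound follows from Theorem \ref{thm:gap}, since separate TIN is a separate scheme. For $3\leq K\leq2^{16}$ the left side of (\ref{eq:main}) is not positive, while $\Delta(K)\geq0$. So it remains to prove (\ref{eq:witness}).

Let $K>2^{16}$ and $x=\sqrt{K/\log K}>64$. By Bertrand's postulate there is a prime $q\in[x/4,x/2]$. Take $d=3$ and $s=(q/4)^4>1$. Then $ds^{1/4}=3q/4<q$. Also $q^4\geq K^2/(256\log^2K)\geq K$, because $K\geq256\log^2K$ for $K\geq2^{16}$. Thus (\ref{eq:par}) holds. Since $q^2\leq K/(4\log K)$, Theorem \ref{thm:net} gives
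\begin{align*}
\frac{\CSep}{2K}&\leq\frac{3q^2}{2K}\log\left(1+\frac{q^2K}{1536}\right)\leq\frac{3}{8\log K}\log(K^2)=\frac34,\\
\frac{\CS}{2K}&\geq\frac14\log s=\log q-2\geq\log x-4,
\end{align*}
as claimed. \hfill\QED

Inseparability in degrees of freedom occurs only on a set of gains of measure zero \cite{Stotz}. The gain in (\ref{eq:witness}) does not need exact tuning. To see this, perturb each row of each gain matrix by a vector of Euclidean norm at most 1. In the proof of Lemma \ref{lem:mac}, the signal left at Receiver $a$ acquires an extra term $E_a$ of average variance at most 1. Split its noise into two independent halves. Use one half as the noise of the virtual receiver, and reveal $E_a$ plus the other half. This replaces $c^2$ by $2c^2$ and adds at most $\frac12\log3$ bits per user, so that $\CSep/(2K)\leq\frac34+\frac12\log3$. The joint scheme, with the residual interference treated as noise, still gives each user $\frac12\log(1+(\sqrt s-1)^2/2)$. Hence (\ref{eq:witness}) changes only by absolute constants. These perturbations include an open set of networks satisfying (\ref{eq:tin}) and (\ref{eq:dom}): increase the magnitude of each direct gain by $1/2$ and take a small neighborhood.

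\subsection{Multiplicative Gain}
The network in (\ref{eq:witness}) has SNR of order $K^2/\log^2K$. At lower SNR the same construction gains fewer bits but a much larger factor.

\begin{theorem}\label{thm:ratio}
Let $K\geq3$, $s>1$ and $d=\lceil4\log K/\log(1+s)\rceil$. Then
\begin{equation}
\frac K{120\,d^3\sqrt s}\ \leq\ \Gamma(K,s)\ \leq\ \max\left(2,\frac K{\sqrt s}\right)\log\big(e(1+s)\big).
\end{equation}
The lower bound is met by two sub-channels with dominant partitions. In particular, for every fixed $\gamma>0$, as $K\to\infty$,
\begin{equation}\label{eq:exp}
\Gamma(K,K^\gamma)=K^{(1-\gamma/2)^++o(1)} .
\end{equation}
\end{theorem}
\proof For the lower bound, choose a prime $q\in[2ds^{1/4},4ds^{1/4}]$. Then $q^4\geq1+s$, so $q^d\geq(1+s)^{d/4}\geq K$ and (\ref{eq:par}) holds. Further,
$$\log(1+sK)\leq\log(1+s)+\log K\leq\tfrac54d\log(1+s).$$
Theorem \ref{thm:net} now gives $\CSep\leq60d^3\sqrt s\log(1+s)$ and $\CS\geq\frac K2\log(1+s)$.

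For the upper bound, let $y=s/M$. Removing all interference gives $\CS\leq\frac{KM}2\log(1+y)$. Now fix a sub-channel. By (\ref{eq:tin}), for each user either all outgoing cross gains or all incoming cross gains have magnitude at most $s^{1/4}$. The same alternative holds for at least $\lceil K/2\rceil$ users, and every cross gain between two of these users has magnitude at most $s^{1/4}$. Activate $k=\min(\lceil K/2\rceil,\lceil\sqrt s\rceil)$ of them, each with power $1/M$. Each has signal to interference and noise ratio at least
$$\frac y{1+(k-1)\sqrt s/M}\geq\frac y{1+y}.$$
Do this on every sub-channel. Since $\log(1+z)\geq z$ on $[0,1]$, we obtain $\CSep\geq\frac{kM}2\cdot\frac y{1+y}$. Hence
$$\frac{\CS}{\CSep}\leq\frac Kk\left(\log(1+y)+\frac{\log(1+y)}y\right)\leq\max\left(2,\frac K{\sqrt s}\right)\big(\log(1+s)+\log e\big).$$
Finally, if $s=K^\gamma$ then $d\leq\lceil4/\gamma\rceil$. Together with $\Gamma\geq1$, this gives (\ref{eq:exp}). \hfill\QED

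\subsection{Gain at High SNR}
By (\ref{eq:exp}), the ratio stops being polynomial in $K$ once the SNR reaches $K^2$. It is natural to ask whether the additive gain also disappears if $K$ is fixed and the SNR of every direct link grows. It does not.

\begin{theorem}\label{thm:high}
Let $K\geq8$ be a power of two. For every $s\geq K^2/16$ there is a network of two TIN optimal sub-channels, with all direct gains equal to $\sqrt s$, such that
\begin{equation}
\frac{\CS-\CSep}{2K}\geq\frac{\log K-9}8 .
\end{equation}
\end{theorem}
The proof is given in Section \ref{sec:phigh}. It uses a different network, for which we do not claim a dominant partition.

\section{Proofs}

In this section $X_i^{[m]}\in\mathbb R^n$ denotes a whole block of $n$ symbols, and likewise for other signals. We use the following standard fact twice.

\begin{lemma}\label{lem:scale}
Let $X\in\mathbb R^N$ have finite second moment, let $G$ be any random variable, and let $Z\sim\mathcal N(0,{\bf I}_N)$ be independent of $(X,G)$. Then $F(c)=I(X;cX+Z\mid G)$ is an even function of $c$ and is non-decreasing for $c\geq0$. Moreover, $F(c)-N\log c$ is non-increasing for $c>0$.
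\end{lemma}
\proof Evenness follows from the symmetry of $Z$. A smaller $c\geq0$ gives a degraded observation, which proves the second claim. Finally, $F(c)-N\log c=h(X+Z/c\mid G)-h(Z)$, and adding independent noise cannot reduce differential entropy. \hfill\QED

\subsection{Proof of Theorem \ref{thm:gap}}\label{sec:pgap}
We start from an arbitrary code and read off from it a power allocation for separate TIN.

\paragraph{Normalization}
Multiply the inputs by $\sqrt M$ and replace the gains by $g_{ij}^{[m]}=h_{ij}^{[m]}/\sqrt M$. The power constraint becomes $\sum_m\mathbb E\|X_i^{[m]}\|^2\leq nM$. The new strengths are
$$\lambda_{ij}^{[m]}=\big(\log|g_{ij}^{[m]}|\big)^+=\big(\nu_{ij}^{[m]}-\tfrac12\log M\big)^+ .$$
They still satisfy (\ref{eq:tin}), because $(x-z)^++(y-z)^+\leq(x+y-z)^+$ for $x,y,z\geq0$. Define
$$a_i^{[m]}=\max_{j\neq i}\lambda_{ji}^{[m]},\qquad A_i^{[m]}=2^{2a_i^{[m]}},\qquad B_i^{[m]}=2^{2(\lambda_{ii}^{[m]}-a_i^{[m]})},\qquad v_i^{[m]}=\frac{|g_{ii}^{[m]}|^2}{A_i^{[m]}} .$$
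Then $A_i^{[m]}\geq1$, and for all $j\neq i$,
\begin{equation}\label{eq:facts}
|g_{ij}^{[m]}|^2\leq A_j^{[m]},\qquad\qquad\max\big(1,\ |g_{ij}^{[m]}|^2,\ v_i^{[m]}\big)\leq B_i^{[m]}\leq1+v_i^{[m]} .
\end{equation}
Here $\max(1,|g_{ij}^{[m]}|^2)\leq B_i^{[m]}$ is the TIN condition. The two inequalities involving $v_i^{[m]}$ follow from $B_i^{[m]}=\max(1,|g_{ii}^{[m]}|^2)/A_i^{[m]}$.

\paragraph{Side Information and Power Levels}
Fix a code of length $n$. With fresh independent standard Gaussian vectors $N_j^{[m]}$ and $\tilde N_j^{[m]}$, let
$$T_j^{[m]}=X_j^{[m]}+N_j^{[m]},\qquad\qquad S_j^{[m]}=\sqrt{A_j^{[m]}-1}\;X_j^{[m]}+\tilde N_j^{[m]} .$$
From this pair one can form
$$\hat X_j^{[m]}=\frac{T_j^{[m]}+\sqrt{A_j^{[m]}-1}\;S_j^{[m]}}{A_j^{[m]}},$$
which equals $X_j^{[m]}$ plus independent white Gaussian noise of variance $1/A_j^{[m]}$. So the pair is the genie signal of Etkin et al.\ \cite{ETW}, split into a coarse part and a fine part.

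Bold letters denote collections over all sub-channels, e.g., ${\bf T}_j=(T_j^{[1]},\dots,T_j^{[M]})$. Superscripts such as $[<m]$ denote the corresponding sub-collections. Define
\begin{equation}\label{eq:r}
G_j^{[m]}=\big({\bf T}_j,\ S_j^{[<m]}\big),\qquad\qquad r_j^{[m]}=a_j^{[m]}-\frac1nI\big(X_j^{[m]};S_j^{[m]}\mid G_j^{[m]}\big).
\end{equation}
Thus $G_j^{[m]}$ is a fine view of Transmitter $j$ on the earlier sub-channels and a coarse view on all the others. Since it contains $T_j^{[m]}$,
$$h\big(S_j^{[m]}\mid G_j^{[m]}\big)\leq h\Big(S_j^{[m]}-\sqrt{A_j^{[m]}-1}\;T_j^{[m]}\Big)=\frac n2\log\big(2\pi eA_j^{[m]}\big),$$
and therefore $r_j^{[m]}\geq0$. The TIN scheme will reduce the amplitude of Transmitter $j$ on sub-channel $m$ by $r_j^{[m]}$ bits.

\begin{lemma}\label{lem:level}
For $j\neq i$, let $U_{ij}^{[m]}=g_{ij}^{[m]}X_j^{[m]}+Z_i^{[m]}$. Then
\begin{equation}
h\big(U_{ij}^{[m]}\mid G_j^{[m]}\big)\geq\frac n2\log(2\pi e)+n\big(\lambda_{ij}^{[m]}-r_j^{[m]}\big)^+ .
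\end{equation}
\end{lemma}
\proof Omit the index $m$, and let $F$ be as in Lemma \ref{lem:scale} with $X=X_j$ and $G=G_j$. We must show that $F(g_{ij})\geq n(\lambda_{ij}-r_j)^+$. We know that $F\geq0$. If $|g_{ij}|<1$ then $\lambda_{ij}=0\leq r_j$, and there is nothing more to prove. Otherwise $1\leq|g_{ij}|\leq\sqrt{A_j}$, and Lemma \ref{lem:scale} gives
$$F(g_{ij})-n\lambda_{ij}\geq F\big(\sqrt{A_j}\big)-na_j\geq F\big(\sqrt{A_j-1}\big)-na_j=-nr_j ,$$
which completes the proof. \hfill\QED

The next lemma is the step in which a different set of links is removed for each sub-channel.

\begin{lemma}\label{lem:private}
Fix $i$, and let $J^{[m]}=\sum_{j\neq i}g_{ij}^{[m]}X_j^{[m]}+Z_i^{[m]}$. Let $V^{[m]}\sim\mathcal N(0,v_i^{[m]}{\bf I}_n)$, $m\in[M]$, be independent of each other and of all other variables. Then
\begin{equation}
h({\bf V}+{\bf J})-h({\bf J})\leq n\sum_{m=1}^M\left[\lambda_{ii}^{[m]}-a_i^{[m]}-\max_{j\neq i}\big(\lambda_{ij}^{[m]}-r_j^{[m]}\big)^++\frac12\log3\right].
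\end{equation}
\end{lemma}
\proof The left side is $I({\bf V};{\bf V}+{\bf J})$. By the chain rule and the independence of the $V^{[m]}$,
\begin{equation}\label{eq:chain}
I({\bf V};{\bf V}+{\bf J})=\sum_{m=1}^MI\big(V^{[m]};{\bf V}+{\bf J}\mid V^{[<m]}\big)=\sum_{m=1}^MI\big(V^{[m]};\,J^{[<m]},(V+J)^{[\geq m]}\big).
\end{equation}
Call the last summand $I_m$. Fix $m$ and any $j\neq i$, and write $U^{[l]}$ for $U_{ij}^{[l]}$. In this term only, reveal the codewords ${\bf X}_k$ for $k\notin\{i,j\}$. They are independent of $({\bf V},{\bf X}_j,{\bf Z}_i)$, so
\begin{equation}\label{eq:reveal}
I_m\leq I\big(V^{[m]};\ V^{[m]}+U^{[m]},\ U^{[<m]},\ (V+U)^{[>m]}\big).
\end{equation}

We claim that the last two arguments can be simulated from $G_j^{[m]}$. Each of their components is $g_{ij}^{[l]}X_j^{[l]}$ plus white Gaussian noise. These noises are independent across $l$ and independent of $({\bf X}_j,V^{[m]},Z_i^{[m]})$. We compare variances using (\ref{eq:facts}).
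\begin{itemize}
\item For $l<m$ the noise variance is 1. From $G_j^{[m]}$ we can form $g_{ij}^{[l]}\hat X_j^{[l]}$, whose noise variance is $|g_{ij}^{[l]}|^2/A_j^{[l]}\leq1$.
\item For $l>m$ the noise variance is $1+v_i^{[l]}$. From $G_j^{[m]}$ we can form $g_{ij}^{[l]}T_j^{[l]}$, whose noise variance is $|g_{ij}^{[l]}|^2\leq1+v_i^{[l]}$.
\end{itemize}
Adding fresh Gaussian noise to match the variances produces signals that have the same joint distribution with $(V^{[m]},U^{[m]})$ as those in (\ref{eq:reveal}). By data processing, and because $V^{[m]}$ is independent of $(U^{[m]},G_j^{[m]})$,
\begin{equation}
I_m\leq I\big(V^{[m]};V^{[m]}+U^{[m]},G_j^{[m]}\big)=h\big(V^{[m]}+U^{[m]}\mid G_j^{[m]}\big)-h\big(U^{[m]}\mid G_j^{[m]}\big).
\end{equation}
In the first entropy we may subtract $g_{ij}^{[m]}T_j^{[m]}$. This leaves $V^{[m]}+Z_i^{[m]}-g_{ij}^{[m]}N_j^{[m]}$, which is white Gaussian with variance $v_i^{[m]}+1+|g_{ij}^{[m]}|^2\leq3B_i^{[m]}$. Bounding the second entropy by Lemma \ref{lem:level}, we obtain
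$$I_m\leq\frac n2\log\big(3B_i^{[m]}\big)-n\big(\lambda_{ij}^{[m]}-r_j^{[m]}\big)^+ .$$
Choose the best $j$ for each $m$ and substitute into (\ref{eq:chain}). \hfill\QED

\paragraph{Outer Bound}
Give $({\bf T}_i,{\bf S}_i)$ to Receiver $i$. By Fano's inequality,
\begin{equation}\label{eq:fano}
n(R_i-\epsilon)\leq I({\bf X}_i;{\bf T}_i)+I({\bf X}_i;{\bf S}_i\mid{\bf T}_i)+I({\bf X}_i;{\bf Y}_i\mid{\bf T}_i,{\bf S}_i).
\end{equation}
The first term is at most $nM/2$ by the power constraint. The signal $S_i^{[m]}$ depends on ${\bf X}_i$ only through $X_i^{[m]}$, so by the chain rule and (\ref{eq:r}) the second term equals $n\sum_m(a_i^{[m]}-r_i^{[m]})$. The third term equals $h({\bf Y}_i\mid{\bf T}_i,{\bf S}_i)-h({\bf J})$. Now
$$Y_i^{[m]}-g_{ii}^{[m]}\hat X_i^{[m]}=g_{ii}^{[m]}\big(X_i^{[m]}-\hat X_i^{[m]}\big)+J^{[m]} .$$
The first summand on the right is a function of $N_i^{[m]}$ and $\tilde N_i^{[m]}$ alone. It is white Gaussian with variance $v_i^{[m]}$, independent across $m$ and independent of ${\bf J}$. Hence $h({\bf Y}_i\mid{\bf T}_i,{\bf S}_i)\leq h({\bf V}+{\bf J})$, and Lemma \ref{lem:private} bounds the third term. Altogether,
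\begin{equation}\label{eq:outer}
R_i-\epsilon\leq\sum_{m=1}^M\left[\phi_i^{[m]}+\frac12\log6\right],\qquad\phi_i^{[m]}=\lambda_{ii}^{[m]}-r_i^{[m]}-\max_{j\neq i}\big(\lambda_{ij}^{[m]}-r_j^{[m]}\big)^+ .
\end{equation}
Note that the slack per sub-channel depends on neither $K$ nor $M$.

\paragraph{Inner Bound}
In the original normalization, take $p_j^{[m]}=2^{-2r_j^{[m]}}/M$. This is a valid allocation because $r_j^{[m]}\geq0$. At Receiver $i$ on sub-channel $m$, the noise and each of the $K-1$ interferers has power at most $2^{2\max_{j\neq i}(\lambda_{ij}^{[m]}-r_j^{[m]})^+}$. If $|g_{ii}^{[m]}|\geq1$, the desired power is $2^{2(\lambda_{ii}^{[m]}-r_i^{[m]})}$, so the TIN rate on this sub-channel is at least $\phi_i^{[m]}-\frac12\log K$. If $|g_{ii}^{[m]}|<1$, the same bound holds because $\phi_i^{[m]}\leq0$. With (\ref{eq:outer}), this gives
$$R_i-\epsilon\leq R_i^{\rm TIN}({\bf p})+\frac M2\log(6K),\qquad\forall i\in[K].$$
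The set of power allocations is compact and $R_i^{\rm TIN}$ is continuous. So we may let $n\to\infty$ along a subsequence on which ${\bf p}$ converges, and then pass to the closure of the set of achievable rates in the same way. \hfill\QED

\subsection{Proof of Theorem \ref{thm:high}}\label{sec:phigh}
Let $L=K/4$, so that $s\geq L^2$. Let ${\bf Q}$ be an $L\times L$ orthogonal matrix with entries $\pm1/\sqrt L$, i.e., a normalized Hadamard matrix. Divide the users into four groups of $L$. In this proof, ${\bf x}_k,{\bf y}_k,{\bf z}_k$ collect the signals of group $k$ on one sub-channel, and $\bar R_k$ is the sum rate of group $k$. Sub-channel 1 is
\begin{align*}
{\bf y}_1&=\sqrt s\,{\bf x}_1+{\bf z}_1,&{\bf y}_2&=\sqrt s\,{\bf x}_2+\sqrt s\,{\bf Q}{\bf x}_1+{\bf z}_2,\\
{\bf y}_3&=\sqrt s\,{\bf x}_3+{\bf z}_3,&{\bf y}_4&=\sqrt s\,{\bf x}_4+L\,{\bf Q}({\bf x}_2+{\bf x}_3)+{\bf z}_4 .
\end{align*}
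Sub-channel 2 is obtained by exchanging groups 2 and 3. The non-zero cross gains have magnitude $\sqrt{s/L}$ or $\sqrt L$, and both values lie in $[1,\sqrt s]$. On sub-channel 1, only the users of group 2 both cause and suffer interference, and for them the two magnitudes multiply to $\sqrt s$. So (\ref{eq:tin}) holds on sub-channel 1, and by symmetry on sub-channel 2.

\paragraph{Separate Coding}
Consider sub-channel 1 alone. Allow unit power to every user, and let the receivers within each group cooperate. Since ${\bf Q}$ is orthogonal, Fano's inequality gives
\begin{align*}
n(\bar R_1-\epsilon)&\leq h(\sqrt s\,{\bf Q}{\bf x}_1+{\bf z}_2)-h({\bf z}_2),\\
n(\bar R_2-\epsilon)&\leq h({\bf y}_2)-h(\sqrt s\,{\bf Q}{\bf x}_1+{\bf z}_2).
\end{align*}
Adding these, $\bar R_1+\bar R_2\leq\frac L2\log(1+2s)\leq\frac L2\log(3s)$.

For group 3, we use Lemma \ref{lem:scale} with $N=nL$ to reduce the gain from $\sqrt s$ to $L$. To group 4 we reveal ${\bf x}_2$. Then
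\begin{align*}
n(\bar R_3-\epsilon)&\leq h(L\,{\bf Q}{\bf x}_3+{\bf z}_4)-h({\bf z}_4)+nL\log(\sqrt s/L),\\
n(\bar R_4-\epsilon)&\leq h(\sqrt s\,{\bf x}_4+L\,{\bf Q}{\bf x}_3+{\bf z}_4)-h(L\,{\bf Q}{\bf x}_3+{\bf z}_4).
\end{align*}
Adding these, $\bar R_3+\bar R_4\leq\frac L2\log\big((1+s+L^2)s/L^2\big)\leq\frac L2\log(3s^2/L^2)$. The same total bound holds for sub-channel 2, so
\begin{equation}\label{eq:hsep}
\CSep\leq L\log(9s^3/L^2).
\end{equation}

\paragraph{Joint Coding}
All streams use Gaussian codebooks of power $1/2$. Each user in group 1 sends one stream on each sub-channel. Each user in groups 2 and 3 repeats a single stream on both sub-channels, and decodes it on the sub-channel where it hears no interference. Consequently, a receiver in group 4 sees the same interference on both sub-channels.

Each user in group 4 sends two streams, along $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ across the two sub-channels. Along the second direction there is no interference. Along the first, the interference has power $2L^2$ and is treated as noise. In total there are $5L$ streams with SNR $s/2$, and $L$ streams with signal to interference and noise ratio $s/(2+4L^2)\geq s/(6L^2)$. Therefore
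\begin{equation}\label{eq:hjoint}
\CS\geq\frac{5L}2\log\frac s2+\frac L2\log\frac s{6L^2}=L\log\frac{s^3}{\sqrt{192}\,L} .
\end{equation}
Since $9\sqrt{192}<2^7$, (\ref{eq:hsep}) and (\ref{eq:hjoint}) give $\CS-\CSep\geq L(\log L-7)=L(\log K-9)$. Dividing by $2K=8L$ completes the proof. \hfill\QED

\section{Discussions}
In the TIN regime, the separability found by Sun and Jafar can be sharpened from GDoF to a gap of $\frac12\log(6K)$ bits per user per sub-channel. To first order in $\log K$ it can be sharpened no further, even with dominant partitions and with optimal codes on each sub-channel. The reason is that the TIN condition looks only at the strongest links of each user, whereas many weak links together can impose the low rank structure that makes a sub-channel poor on its own.

Three smaller gaps remain. We do not know whether the $\log\log K$ term in Theorem \ref{thm:main} is needed. The bounds in Theorem \ref{thm:ratio} differ by logarithmic factors. Finally, when the SNR of all direct links tends to infinity before $K$ does, our results only place the coefficient of $\log K$ between $\frac18$ and $\frac12$.

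\end{document}
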